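# HOW FAR THE EXTENDED CANONICAL DUAL APPROACH REACHES: THRESHOLDS FOR RANDOM 0-1 LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lu, Wang, Xing and Fang gave an extended global optimality condition for 0-1 quadratic programming, and proposed to reach it through computable cones. We determine the range of the condition, and of the standard computable cones, on Gaussian binary least squares problems with a balanced planted solution. For square systems of order $n$, the condition begins to hold at the planted solution at signal-to-noise ratio $8\ln n$. The copositive cone captures it from $32\ln n$. For the sum of the semidefinite and nonnegative cones, the threshold is $n^{3/5}$ up to logarithmic factors. No level of the Parrilo or Schmüdgen hierarchy contains the canonical dual certificate below this order. Below the same order, the semidefinite relaxation is not tight even with all valid inequalities on $n^{2/5}/\ln n$ variables. We also find the certification thresholds for rectangular systems whose ratio of unknowns to equations tends to a limit in $(0,1)\cup(1,2)$.

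## 1. Introduction

We consider the 0-1 quadratic programming problem

$$\min\ F(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in\{0,1\}^n \tag{QIP}$$

on the random instances of multiple-input multiple-output (MIMO) detection. A vector $x^*\in\{0,1\}^n$ is observed through

$$r=H(2x^*-e)+\rho^{-1/2}\xi .$$

Here $e$ is the all-ones vector, $H\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries, $\xi$ is an independent standard Gaussian vector, and $\rho$ is the signal-to-noise ratio. The objective is

$$F(x)=\tfrac18\left(\|r-H(2x-e)\|^2-\|r+He\|^2\right). \tag{1}$$

Throughout, $n\to\infty$ and $n/m\to\alpha\in(0,\infty)$. The vector $x^*$ is deterministic and *balanced*, that is, its fraction of zeros tends to $1/2$.

Lu, Wang, Xing and Fang [11] attach a dual matrix $\mathcal D(\lambda^*)$ to each binary vector. Their Extended Global Optimality Condition asks that this matrix lie in the cone $D_{n+1}$ of quadratic functions nonnegative on $[0,1]^n$. Their algorithm replaces $D_{n+1}$ by a computable subcone $\mathcal C$, and its guarantee requires $\mathcal D(\lambda^*)\in\mathcal C$. They test the cone $\mathcal S_{n+1}+\mathcal N_{n+1}$ of semidefinite plus nonnegative matrices, suggest the copositive approximations of [3, 13], and ask for better cones. We measure how much can be gained in this way.

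The statistical side of model (1) is well understood. For $m=n$, the vector $x^*$ becomes optimal at $\rho\sim2\ln n$ [5, 12]. Rounding the box relaxation recovers it from $4\ln n$ [6], and Papailiopoulos [12] recently reached $2\ln n$ in polynomial time.

Those results concern recovery, while our subject is the existence of a dual proof of optimality. For the basic semidefinite relaxation, Jaldén, Martin and Ottersten [7] gave an exact tightness criterion, which is the Positive Semidefinite Condition of [11]. The standard explicit guarantee is $\lambda_{\min}(H^TH)>\rho^{-1/2}\|H^T\xi\|_\infty$; see [15], and [8, 10] for extensions. For square systems $\lambda_{\min}(H^TH)$ has order $n^{-2}$, so this guarantee needs $\rho$ of order at least $n^4$.

We obtain the following thresholds in $\rho$ for the event $\mathcal D(\lambda^*)\in\mathcal C$ at $x^*$. The cone $\mathcal R$ is the semidefinite cone enlarged by products of bound constraints. The cone $\mathcal T$ contains every level of the Parrilo and Schmüdgen hierarchies.

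| $\mathcal C$ | $\alpha<1$ | $m=n$ | $1<\alpha<2$ |
|---|---|---|---|
| $D_{n+1}$ | $\frac{2\ln n}{(1-\alpha/2)^2}$ | $8\ln n$ | $\frac{2\ln n}{(1-\alpha/2)^2}$ |
| copositive cone | $\frac{2\ln n}{(1-3\alpha/4)^2}$ | $32\ln n$ | $\frac{2\ln n}{(1-3\alpha/4)^2}$ if $\alpha<\frac43$ |
| $\mathcal R\subseteq\mathcal C\subseteq\mathcal T$ | $\frac{2\ln n}{(1-\alpha)^2}$ | $n^{3/5}$ | $n$ |

The logarithmic entries are sharp to first order. The two powers of $n$ are sharp up to factors of order $\ln^2n$. When $\alpha<4/3$, the last row holds with $\mathcal S_{n+1}+\mathcal N_{n+1}$ in place of $\mathcal R$. To our knowledge, the first two rows, the exponent $3/5$ and the lower bounds for $\mathcal T$ are new.

Section 2 reduces each cone to a condition on one matrix. Section 3 proves the first two rows of the table, and Section 4 proves the last. Section 5 discusses the scope of the results.

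## 2. Dual certificates and conic approximations

Let $\mathcal S_n$ and $\mathcal N_n$ be the cones of symmetric positive semidefinite and symmetric entrywise nonnegative matrices. We write $A\cdot Y=\operatorname{tr}(AY)$ for symmetric matrices, and $\|\cdot\|$ for the Euclidean or operator norm. For a symmetric $U$ of order $n+1$, put

$$f_U(x)=\begin{bmatrix}1\\x\end{bmatrix}^TU\begin{bmatrix}1\\x\end{bmatrix},\qquad D_{n+1}=\{U: f_U\ge0\text{ on }[0,1]^n\}.$$

The Lagrangian of QIP is $L(x,\lambda)=F(x)+\sum_i\lambda_i(x_i^2-x_i)$. There is exactly one $\lambda^*$ with $\nabla_xL(x^*,\lambda^*)=0$ [11, Lemma 2.10]. The dual matrix is defined by $f_{\mathcal D(\lambda^*)}(x)=2L(x,\lambda^*)-2F(x^*)$. For a cone $\mathcal C\subseteq D_{n+1}$, the algorithm of [11] first computes the lower bound

$$V(\mathcal C)=\sup\{\sigma/2:\ 2L(\cdot,\lambda)-\sigma=f_U\text{ for some }\lambda\in\mathbb R^n,\ U\in\mathcal C\}.$$

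**Definition 2.1.** The cone $\mathcal C$ *certifies* $x^*$ if $\mathcal D(\lambda^*)\in\mathcal C$. It is *tight* at $x^*$ if $V(\mathcal C)=F(x^*)$.

Certification implies tightness. Certification by $D_{n+1}$ is the Extended Global Optimality Condition at $x^*$. If $\mathcal C$ certifies $x^*$ and $Q+2\operatorname{Diag}(\lambda^*)$ is invertible, the algorithm returns $x^*$ [11, Theorem 4.2 and Remark 3].

We use four subcones of $D_{n+1}$.

- $\mathcal{COP}$ is the copositive cone. It consists of the $U$ with $f_U\ge0$ on $\mathbb R^n_+$.
- $\mathcal R$ is generated by $\mathcal S_{n+1}$ and the products of two of the functions $1,x_i,1-x_i$ $(1\le i\le n)$.
- $\mathcal L^s$ is generated by $\mathcal S_{n+1}$ and all $U\in D_{n+1}$ such that $f_U$ involves at most $s$ variables. For example, $\mathcal L^3$ includes the triangle inequalities.
- $\mathcal T$ consists of the $U$ that admit an identity
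$$p(x)f_U(x)=\sum_k h_k(x)^2\prod_{i\in I_k}x_i\prod_{i\in I'_k}(1-x_i), \tag{2}$$
where $p$ and the $h_k$ are polynomials of any degree and $p>0$ on $[0,1]^n$.

We have $\mathcal S_{n+1}+\mathcal N_{n+1}\subseteq\mathcal R\subseteq\mathcal T\cap\mathcal L^2$. The case $p=1$ of (2) gives Schmüdgen's certificates [14].

Parrilo's $j$-th cone requires $(\sum_{i=0}^n u_i^2)^j\sum_{a,b}U_{ab}u_a^2u_b^2$ to be a sum of squares. Average such a representation over the sign changes of $u$, and set $u_0=1$ and $x_i=u_i^2$. This gives (2) with $p=(1+e^Tx)^j$. Hence $\mathcal T$ contains all the cones of [3, 13].

Now put

$$\Theta=\operatorname{Diag}(e-2x^*),\qquad y=\Theta(x-x^*),\qquad A=\Theta\,(Q+2\operatorname{Diag}(\lambda^*))\,\Theta .$$

Then $y_i=x_i$ on $J_0=\{i:x_i^*=0\}$ and $y_i=1-x_i$ elsewhere. Expanding $L$ at $x^*$ gives

$$2L(x,\lambda)=2F(x^*)+y^TAy+2\sum_i(\lambda_i-\lambda_i^*)(y_i^2-y_i). \tag{3}$$

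For $J\subseteq[n]=\{1,\dots,n\}$, let

$$K_J=\{y:\ y_j\ge0\text{ for }j\in J\},\qquad \mathcal Y_J=\{Y\succeq0:\ Y_{ij}\ge0\text{ for }i,j\in J\}.$$

**Lemma 2.2.**

(i) *$D_{n+1}$ certifies $x^*$ if and only if $y^TAy\ge0$ on $K_{[n]}$. The same holds for $\mathcal{COP}$ with $K_{J_0}$.*

(ii) *$\mathcal R$ certifies $x^*$ if $A\cdot Y\ge0$ on $\mathcal Y_{[n]}$. The same holds for $\mathcal S_{n+1}+\mathcal N_{n+1}$ with $\mathcal Y_{J_0}$.*

*Proof.* By (3), $f_{\mathcal D(\lambda^*)}=y^TAy$. In the coordinates $y$, the sets $[0,1]^n$ and $\mathbb R^n_+$ generate the cones $K_{[n]}$ and $K_{J_0}$. This proves (i).

The matrices $P+N$, with $P\succeq0$ and $N\ge0$ supported on $J\times J$, form a closed cone whose dual is $\mathcal Y_J$. So the hypothesis of (ii) gives $A=P+N$. The term $y^TPy$ is a sum of squares of affine functions of $x$. The term $y^TNy$ is a nonnegative combination of generators of $\mathcal R$, and it equals $x^TNx$ when $J=J_0$. □

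The next lemma adapts the lowest-degree argument of Laurent and Vargas [9, Lemma 3.1 and Theorem 3.2].

**Lemma 2.3.** *If $\mathcal T$ certifies $x^*$, then $A\in\mathcal S_n+\mathcal N_n$.*

*Proof.* Assume $A\ne0$. Identity (2) keeps its form in the coordinates $y$. The lowest-degree homogeneous part of a nonzero summand is $\bar h(y)^2\prod_{i\in I}y_i$, for some index set $I$ and some nonzero form $\bar h$. Such forms are nonnegative on $\mathbb R^n_+$, so they cannot cancel.

The lowest-degree part of the left side is $p(x^*)\,y^TAy$. It is therefore a sum of such forms of degree two. These are squares of linear forms and positive multiples of products $y_iy_j$. □

One kind of matrix now gives both of our lower bounds.

**Lemma 2.4.** *Let $Y\in\mathcal Y_{[n]}$ satisfy $A\cdot Y<0$. Then $\mathcal T$ does not certify $x^*$. If also $Y_{ii}\ge sY_{ij}$ for all $i\ne j$, then $V(\mathcal L^s)<F(x^*)$.*

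*Proof.* The first claim follows from Lemma 2.3. For the second, add a small multiple of the identity so that $Y\succ0$. Define a linear functional on quadratic polynomials by

$$\Psi(1)=1,\qquad \Psi(y_i)=\varepsilon Y_{ii},\qquad \Psi(y_iy_j)=\varepsilon Y_{ij}.$$

For small $\varepsilon>0$, a Schur complement shows that $\Psi$ is nonnegative on squares of affine functions.

On a set $S$ of at most $s$ variables, $\Psi$ is the expectation under a probability measure on $\{0,1\}^S$. This measure gives mass $\varepsilon Y_{ij}$ to $e_i+e_j$ for $i<j$, mass $\varepsilon(Y_{ii}-\sum_{j\in S\setminus\{i\}}Y_{ij})$ to $e_i$, and the remaining mass to $0$.

Thus $\Psi(f_U)\ge0$ for all $U\in\mathcal L^s$. By (3), every feasible $\sigma$ satisfies $\sigma\le2F(x^*)+\varepsilon A\cdot Y$. □

## 3. Threshold of the extended global optimality condition

We return to model (1). We write $\ell=\ln n$, and "w.h.p." for "with probability tending to one".

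With $\tilde H=-H\Theta$ we have

$$2F(x)-2F(x^*)=\|\tilde Hy\|^2+\rho^{-1/2}\xi^T\tilde Hy,$$

so $2\lambda^*=\rho^{-1/2}\tilde H^T\xi$. Rotate $\mathbb R^m$ so that $\xi$ points along the first axis. Let $g^T/\sqrt m$ be the first row of $\tilde H$, and let $B$ consist of the other rows. Then

$$A=G+\tau\Gamma,\qquad G=\tilde H^T\tilde H=B^TB+\frac{gg^T}{m},\qquad \Gamma=\operatorname{Diag}(g),\qquad \tau=\frac{\|\xi\|}{\sqrt{\rho m}}. \tag{4}$$

Here $B$, $g$ and $\tau$ are independent, $g$ is standard Gaussian, $B$ has independent $N(0,1/m)$ entries, and $\tau\sqrt\rho\to1$ in probability.

The matrix $A$ is almost surely invertible, since $\det A$ is a nonzero polynomial in $\tau$ and $\tau$ has a density. Thus certification implies that the algorithm of [11] returns $x^*$.

Since $G\succeq0$, an inequality $A\cdot Y<0$ with $Y\succeq0$ persists when $\rho$ decreases. We refer to this as *monotonicity*.

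We use Gordon's comparison inequality [4] and its convex converse [17, Theorem 3] in the following form. Let $\Omega\subset\mathbb R^n$ be compact and nonempty, and let $a\in\mathbb R^{m-1}$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Put

$$\Phi=\min_{y\in\Omega}\|By\|,\qquad \varphi=m^{-1/2}\min_{y\in\Omega}\big(\|a\|\|y\|-h^Ty\big)_+ .$$

Then, for every real $t$,

$$\Pr(\Phi<t)\le2\Pr(\varphi\le t),\qquad\text{and}\qquad \Pr(\Phi>t)\le2\Pr(\varphi\ge t)\ \text{ if $\Omega$ is convex.} \tag{5}$$

In the next two lemmas, $J$ is one of $[n]$, $J_0$ and $\emptyset$, and $\kappa$ equals $1-\alpha/2$, $1-3\alpha/4$ and $1-\alpha$, respectively. Put $\omega=\sqrt{1-\kappa}$. If $\Pi$ is the projection onto $K_J$, the law of large numbers gives $\|\Pi h\|/\sqrt m\to\omega$.

**Lemma 3.1.** *Let $\kappa>0$ and $\delta>0$, and let $S\subseteq[n]$ be deterministic with $|S|=o(n)$. W.h.p., every unit vector $y\in K_J$ satisfies*

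$$\|By\|\ge\max\{1-\omega,\ \sqrt\kappa\,\|y_S\|\}-\delta .$$

*Proof.* Fix $b>0$, and let $\Omega$ be the set of unit vectors in $K_J$ with $\|y_{S^c}\|\le b$. On $\Omega$ we have $h^Ty\le\|h_S\|+b\|\Pi h\|$. By (5), w.h.p. $\|By\|\ge1-\omega b-\delta/2$ on $\Omega$.

Apply this to finitely many multiples $b$ of $\delta/2$. Since $\omega<1$, we obtain

$$\|By\|\ge1-\omega\|y_{S^c}\|-\delta$$

for all unit $y\in K_J$. It remains to note that $\|y_{S^c}\|\le1$, and that $\sqrt\kappa\|y_S\|+\omega\|y_{S^c}\|\le1$ by the Cauchy–Schwarz inequality. □

**Lemma 3.2.** *Let $\rho=2\ell/\theta^2$ with $\theta>0$ fixed. If $\theta<\kappa$, then w.h.p. $y^TAy\ge0$ on $K_J$. If $\theta>\kappa$, then w.h.p. $y^TAy<0$ for some $y\in K_J$.*

*Proof.* In probability, $\tau\min_ig_i\to-\theta$.

Suppose $\theta<\kappa$. Let $S=\{i:g_i<-\ell^{1/4}\}$. This set is independent of $B$, and w.h.p. it has size $o(n)$. Outside $S$ we have $\tau g_i\ge-o(1)$. Hence, uniformly over unit vectors $y$,

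$$\tau\,y^T\Gamma y\ge-\theta\|y_S\|^2-o(1).$$

Apply Lemma 3.1 conditionally on $g$. For unit $y\in K_J$ it gives both $\|By\|^2\ge\kappa\|y_S\|^2-2\delta$ and $\|By\|^2\ge(1-\omega)^2-2\delta$. Combining these with weights $\theta/\kappa$ and $1-\theta/\kappa$ yields

$$y^TAy\ge(1-\theta/\kappa)(1-\omega)^2-2\delta-o(1).$$

This is positive for small $\delta$.

Suppose $\theta>\kappa$. Elementary minimization gives

$$\inf_{R>0}\big(\sqrt{1+R^2}-\omega R\big)_+^2=\max\{\kappa,0\}<\theta .$$

Fix $R$ and $\delta>0$ for which the expression being minimized is less than $\theta-2\delta$. For each $i$, let $y^{(i)}$ be the least-norm minimizer of $\|By\|$ on the convex set

$$\Omega_i=\{e_i+u:\ u\in K_J,\ u_i=0,\ \|u\|\le R\}\subset K_J .$$

Let $i$ now be the index of the smallest entry of $g$, which is independent of $B$, and put $y=y^{(i)}$. By (4),

$$y^TAy=\|By\|^2+\frac{(g^Ty)^2}{m}+\tau\sum_{j\ne i}g_jy_j^2+\tau g_i .$$

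We bound the first three terms.

- To bound $\varphi$ for $\Omega_i$, take $u$ to be $\Pi h$ with its $i$-th entry set to zero, rescaled to norm $R$. The second part of (5) then gives $\|By\|^2\le\theta-\delta$ w.h.p.
- The vectors $y^{(1)},\dots,y^{(n)}$ are bounded and independent of $g$. A union bound gives $(g^Ty)^2/m=O(\ell/n)$ w.h.p.
- By symmetry, $\mathbb E(|g_j|\mid B,i)\le n/(n-1)$ for $j\ne i$. Since $\tau\to0$, Markov's inequality shows that the third term tends to zero in probability.

The last term tends to $-\theta$, so $y^TAy\le-\delta+o(1)$ w.h.p. □

Lemma 2.2(i), Lemma 3.2 and monotonicity give the first main result.

**Theorem 3.3.** *Let $(\mathcal C,\kappa)$ be $(D_{n+1},\,1-\alpha/2)$ or $(\mathcal{COP},\,1-3\alpha/4)$.*

(i) *If $\kappa>0$ and $\liminf\rho/\ln n>2/\kappa^2$, then w.h.p. $\mathcal C$ certifies $x^*$.*

(ii) *If $\kappa>0$ and $\limsup\rho/\ln n<2/\kappa^2$, or if $\kappa\le0$ and $\rho=O(\ln n)$, then w.h.p. $\mathcal C$ does not certify $x^*$.*

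**Remark 1.** For $\rho\ge(2+\varepsilon)\ell$, the vector $x^*$ is w.h.p. the unique optimal solution. In this range, failure at $x^*$ means that no binary vector is certified.

Uniqueness follows from the usual union bound (cf. [5]). A binary vector at Hamming distance $j$ from $x^*$ is at least as good as $x^*$ with probability at most $(1+\rho j/m)^{-m/2}$. Take $\rho=(2+\varepsilon)\ell$ and a small fixed $\delta>0$. Then $\binom nj(1+\rho j/m)^{-m/2}$ is $n^{-\Omega(j)}$ for $j\le\delta m/\rho$, and $\exp(-\Omega(n))$ for larger $j$.

## 4. Thresholds of the computable cones

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $n$, and $a\ll b$ if $a/b\to0$. All estimates on random quantities below hold w.h.p., uniformly in the indices. We use three published facts.

**(F1)** [2, Theorem II.13] An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$. If $a\ge b$, its least singular value is at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $\exp(-t^2/2)$.

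**(F2)** [16] There are absolute constants $C_1,\dots,C_4>0$ with the following property. For $j\le N/2$, the $j$-th smallest singular value of an $N\times N$ standard Gaussian matrix lies in $[C_1j/\sqrt N,\ C_2j/\sqrt N]$ with probability at least $1-C_3\exp(-C_4j^2)$.

**(F3)** [18, Theorem 4.1] For fixed symmetric matrices $M_i$ of order $N$ and independent standard Gaussian $g_i$,

$$\Pr\Big(\big\|\textstyle\sum_ig_iM_i\big\|\ge t\Big)\le2N\exp\Big(-t^2\big/\big(2\|\textstyle\sum_iM_i^2\|\big)\Big).$$

Call a random symmetric matrix *invariant* if its law is unchanged by orthogonal conjugation.

**Lemma 4.1.** *Let $W\succeq0$ be invariant, of order $N\in[n/3,n]$. Suppose $\|W\|\lesssim1$ and $\operatorname{tr}W\lesssim k$, where $k\ge\ell$. Then*

$$W_{ii}\lesssim k/n,\qquad |W_{ij}|\lesssim\sqrt{k\ell}/n\quad(i\ne j).$$

*If $N=n$ and $W$ is independent of $g$, then also $\|W^{1/2}\Gamma W^{1/2}\|\lesssim\sqrt{k\ell/n}$.*

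*Proof.* Condition on the spectrum, and scale by a constant so that $W\preceq I$. The entry $W_{ii}$ has the law of $h^TWh/\|h\|^2$, where $h$ is an independent standard Gaussian vector. We have $\mathbb E\exp(h^TWh/4)\le\exp(\operatorname{tr}W/2)$, and $\|h\|^2\ge N/2$ except with exponentially small probability. Markov's inequality and a union bound give the first estimate.

Column $j$ of $W$, with its diagonal entry removed, is rotation invariant in $\mathbb R^{N-1}$. Its squared norm is at most $(W^2)_{jj}\le W_{jj}$. A coordinate of a uniform unit vector is $O(\sqrt{\ell/n})$ with probability at least $1-n^{-3}$. This gives the second estimate.

For the third, apply (F3) to $M_i=W^{1/2}e_ie_i^TW^{1/2}$, for which $\sum_iM_i^2\preceq(\max_iW_{ii})W$. □

We first treat square and underdetermined systems. Until the end of Theorem 4.4, set

$$k=\lceil n^{4/5}\rceil\ \text{ if }m=n,\qquad k=n-m+1\ \text{ if }\alpha>1.$$

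In the square case, also set $t=(k/n)^2$. The choice of $k$ gives

$$1/t\lesssim\sqrt k,\qquad kt\lesssim\sqrt k. \tag{6}$$

Let $m=n$, and let $Z$ be a square matrix of order $N\in[n/3,n]$ with independent $N(0,1/n)$ entries. By (F1), (F2) and a union bound, the $j$-th smallest eigenvalue of $Z^TZ$ has order $(j/n)^2$ for all $k/2\le j\le N$. Therefore

$$\operatorname{tr}\big(t(Z^TZ+tI)^{-1}\big)\lesssim k+\sum_{j>k}k^2/j^2\lesssim k. \tag{7}$$

The eigenvalues of $B^TB$ interlace those of $G$. So (7) also holds for $B^TB$, and the $k$ smallest eigenvalues of $B^TB$ are $O(t)$.

**Lemma 4.2.** *Suppose $m=n$ or $\alpha>1$. Let $J=J_0$ with $\alpha<4/3$, or $J=[n]$ with $\alpha<2$. W.h.p., every $Y\in\mathcal Y_J$ satisfies*

$$|\Gamma\cdot Y|\lesssim\frac{k\ell}{\sqrt n}\;G\cdot Y .$$

*Proof.* Write $E=G\cdot Y$, and let $Y_J$ be the principal submatrix of $Y$ on $J$.

*Step 1: the sum of the entries of $Y_J$.* Lemma 3.1 gives $\|\tilde Hy\|\gtrsim\|y\|$ on $K_J$. Hence $\|\tilde Hy\|\gtrsim n^{-1/2}$ on the polyhedron $\Delta=\{y\in K_J:\sum_{j\in J}y_j=1\}$.

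Let $v$ be the unit vector toward the point of $\tilde H\Delta$ nearest the origin, and let $z=\tilde H^Tv$. Then $z^Ty\gtrsim n^{-1/2}$ on $\Delta$. It follows that $z_j=0$ for $j\notin J$ and $z_j\gtrsim n^{-1/2}$ for $j\in J$. Since $G\succeq zz^T$ and $Y_J\ge0$,

$$\sum_{i,j\in J}Y_{ij}\lesssim n\,z^TYz\le nE. \tag{8}$$

*Step 2: removing the coordinates outside $J$.* Our assumptions give $\lim|J^c|/m<1$. By (F1), the column submatrix $\tilde H_{J^c}$, if present, has least singular value $\gtrsim1$. Thus $\|y_{J^c}\|\lesssim\|\tilde Hy\|+\|y_J\|$ for all $y$. Writing $Y$ as a sum of matrices $yy^T$, we obtain

$$\operatorname{tr}Y\lesssim E+\operatorname{tr}Y_J .$$

Choose from $\tilde H_{J^c}$ a matrix $O$ whose columns form an orthonormal basis of $(\operatorname{range}\tilde H_{J^c})^\perp$, and put $Z=O^T\tilde H_J$. This is an $(m-|J^c|)\times|J|$ matrix with independent $N(0,1/m)$ entries. Since $\|Zy_J\|\le\|\tilde Hy\|$, we have $Z^TZ\cdot Y_J\le E$.

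*Step 3: the trace of $Y$.* We claim that

$$\operatorname{tr}Y\lesssim\sqrt{k\ell}\,E. \tag{9}$$

Let $\alpha>1$, so that $k$ has order $n$. By Gaussian tail bounds, the diagonal entries of $Z^TZ$ are $\gtrsim1$ and the other entries are $O(\sqrt{\ell/n})$. By (8), $\operatorname{tr}Y_J\lesssim E+\sqrt{n\ell}\,E$. With Step 2 this gives (9).

Let $m=n$. Then $Z$ is square. By (7), Lemma 4.1 applies to $W=t(Z^TZ+tI)^{-1}$. In particular $W_{jj}\le1/2$. Moreover $I\preceq W+Z^TZ/t$. Taking inner products with $Y_J$ and using (8) gives

$$\operatorname{tr}Y_J\le\tfrac12\operatorname{tr}Y_J+O(\sqrt{k\ell})\,E+E/t .$$

Now (6) and Step 2 give (9).

*Step 4: the diagonal term.* If $\alpha>1$, combine (9) with $\|\Gamma\|\lesssim\sqrt\ell$.

If $m=n$, apply Lemma 4.1 to $W'=t(B^TB+tI)^{-1}$, which is independent of $g$. Since $(W')^{-1}\preceq I+G/t$, (6) and (9) give

$$|\Gamma\cdot Y|\lesssim\sqrt{k\ell/n}\;\big((W')^{-1}\cdot Y\big)\le\sqrt{k\ell/n}\,(\operatorname{tr}Y+E/t)\lesssim\frac{k\ell}{\sqrt n}E.\qquad\square$$

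We next show that this estimate is sharp up to a factor $\ell^2$. Adding a multiple of $ee^T$ to a spectral projection is an idea of Bandeira, Kunisky and Wein [1]. Here the projection must also be tilted toward the negative directions of $\Gamma$.

**Lemma 4.3.** *Suppose $m=n$ or $\alpha>1$. W.h.p. there is a $Y\in\mathcal Y_{[n]}$ with*

$$G\cdot Y\lesssim\sqrt{k\ell},\qquad -\Gamma\cdot Y\gtrsim\frac{k^{3/2}}{\sqrt{n\ell}},\qquad Y_{ii}\gtrsim\sqrt{k/\ell}\;Y_{ij}\quad(i\ne j).$$

*Proof.* Let $P$ be the projection onto the eigenvectors of the $k$ smallest eigenvalues of $B^TB$. It is invariant and independent of $g$. We have $B^TB\cdot P\lesssim\sqrt k$. For $m=n$ this follows from (6), and for $\alpha>1$ it holds because $BP=0$.

Put $\mu=\sqrt{k\ell}/n$. By Lemma 4.1,

$$P_{ii}\lesssim k/n,\qquad |P_{ij}|\lesssim\mu\quad(i\ne j),\qquad \|P\Gamma P\|\lesssim\sqrt{k\ell/n}.$$

Also $P_{ii}\ge k/(2n)$, because $P_{ii}$ has the law of $(h_1^2+\dots+h_k^2)/\|h\|^2$ for a standard Gaussian $h$. Let $\gamma$ be a sufficiently small constant multiple of $\sqrt{n/(k\ell)}$. Then

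$$Y_0=P-\gamma P\Gamma P\quad\text{satisfies}\quad\tfrac12P\preceq Y_0\preceq\tfrac32P .$$

*The entries.* Given $P$, and for $i\ne j$, the entry $(P\Gamma P)_{ij}$ is a centered Gaussian variable with variance

$$\sum_{l\ne j}P_{il}^2P_{lj}^2+P_{ij}^2P_{jj}^2\lesssim\mu^2(P_{ii}+P_{jj})\lesssim\mu^2k/n.$$

A union bound gives $\gamma|(P\Gamma P)_{ij}|\lesssim\mu$. So there is a constant $C$ with $|(Y_0)_{ij}|\le C\mu$ for all $i\ne j$. Define

$$Y=Y_0+C\mu\,ee^T .$$

Then $Y\succeq0$, its off-diagonal entries lie in $[0,2C\mu]$, and $Y_{ii}\ge k/(4n)$. This proves $Y\in\mathcal Y_{[n]}$ and the third estimate.

*The term $G\cdot Y$.* Since $\|G\|\lesssim1$,

$$G\cdot Y\le\tfrac32\big(B^TB\cdot P+\|g\|^2/m\big)+C\mu n\|G\|\lesssim\sqrt{k\ell}.$$

*The term $\Gamma\cdot Y$.* Let $M$ be the matrix with entries $P_{ij}^2$. Then

$$\Gamma\cdot Y=\sum_ig_i(P_{ii}+C\mu)-\gamma\,g^TMg .$$

Given $P$, the first sum is a centered Gaussian variable with variance $O(k^2/n)$. So it is $O(k\sqrt{\ell/n})$.

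The matrix $M$ is positive semidefinite by the Schur product theorem. Its row sums are $P_{ii}\le1$, so $\|M\|\le1$. Given $P$, the variable $g^TMg$ has mean $\operatorname{tr}M\ge k^2/n$ and variance $2\operatorname{tr}M^2\le2\operatorname{tr}M$. Since $k^2/n\to\infty$, Chebyshev's inequality gives $g^TMg\ge k^2/(2n)$.

Thus $\gamma g^TMg\gtrsim k^{3/2}/\sqrt{n\ell}$. This dominates the first sum, because $\sqrt k\gg\ell$. □

The two lemmas give the second main result.

**Theorem 4.4.** *Let $\rho_0=n^{3/5}$ if $m=n$, and let $\rho_0=n$ if $1<\alpha<2$.*

(i) *If $\rho\gg\rho_0\ln^2n$, then w.h.p. $\mathcal R$ certifies $x^*$. When $\alpha<4/3$, and in particular when $m=n$, so does $\mathcal S_{n+1}+\mathcal N_{n+1}$.*

(ii) *If $\rho\ll\rho_0/\ln^2n$, then w.h.p. $\mathcal T$ does not certify $x^*$, and $V(\mathcal L^s)<F(x^*)$ for every $s\le n^{2/5}/\ln n$.*

*Proof.* In both cases $\rho_0$ has the order of $k^2/n$.

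In (i), $\tau k\ell/\sqrt n\to0$. Lemma 4.2 gives $A\cdot Y\ge(1-o(1))\,G\cdot Y\ge0$ on $\mathcal Y_J$, and Lemma 2.2(ii) applies.

In (ii), $\tau k^{3/2}/\sqrt{n\ell}\gg\sqrt{k\ell}$. So the matrix of Lemma 4.3 has $A\cdot Y<0$. Since $\sqrt{k/\ell}\gg n^{2/5}/\ell$, both parts of Lemma 2.4 apply. □

For overdetermined systems, the hierarchies give no first-order gain over the semidefinite cone.

**Theorem 4.5.** *Let $\alpha<1$. If $\liminf\rho/\ln n>2/(1-\alpha)^2$, then w.h.p. $\mathcal S_{n+1}$ certifies $x^*$. If $\limsup\rho/\ln n<2/(1-\alpha)^2$, then w.h.p. $\mathcal T$ does not certify $x^*$.*

*Proof.* By monotonicity we may take $\rho=2\ell/\theta^2$ with $\theta$ fixed. The first claim is Lemma 3.2 with $J=\emptyset$.

For the second, let $\theta>1-\alpha$ and $k=\lceil\ell^4\rceil$. Let $S$ index the $k$ smallest entries of $g$. Then $\tau g_i=-\theta+o(1)$ uniformly on $S$. Condition on $g$, list the indices in $S$ first, and put

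$$X=-(B_{S^c}^TB_{S^c})^{-1}B_{S^c}^TB_S,\qquad V=\begin{bmatrix}I_k\\X\end{bmatrix}.$$

By (F1), $\|X\|\lesssim1$. The columns of $BV$ are the projections of those of $B_S$ onto an independent subspace of dimension $m-1-n+k$. Hence

$$B^TB\cdot VV^T=(1-\alpha+o(1))k .$$

The law of $X$ is unchanged by left multiplication by an orthogonal matrix. So its entries are $O(\sqrt{\ell/n})$, and Lemma 4.1 applies to $XX^T$. Put

$$w_i=k^{-1/4}\quad(i\in S),\qquad w_i=Ck^{1/4}\sqrt{\ell/n}\quad(i\notin S).$$

For a large constant $C$, these entry bounds show that $Y=VV^T+ww^T$ lies in $\mathcal Y_{[n]}$.

The remaining terms of $A\cdot Y$ satisfy

$$\frac{\|V^Tg\|^2}{m}\lesssim1,\qquad \tau\sum_{j\notin S}|g_j|(XX^T)_{jj}\lesssim\tau k,\qquad |w^TAw|\lesssim\|w\|^2\lesssim\sqrt k\,\ell ,$$

where the last bound uses $\|A\|\lesssim1$. All three are $o(k)$. Therefore $A\cdot Y=(1-\alpha-\theta+o(1))k<0$, and Lemma 2.4 applies. □

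## 5. Concluding remarks

On square Gaussian systems with a balanced planted vector, the approach of [11] has three limits.

- No subcone of $D_{n+1}$ certifies $x^*$ below $(8-\varepsilon)\ln n$, and $D_{n+1}$ itself attains this constant.
- For subcones of the copositive cone, the corresponding constant is $32$.
- For the sum-of-squares cones $\mathcal S_{n+1}+\mathcal N_{n+1}\subseteq\mathcal C\subseteq\mathcal T$, the threshold is $n^{3/5+o(1)}$. The cone used in the examples of [11] already attains it.

In particular, for $(32+\varepsilon)\ln n\le\rho\ll n^{3/5}/\ln^2n$, the matrix $\mathcal D(\lambda^*)$ is w.h.p. copositive and yet lies in none of the approximating cones suggested in [11].

The lower bounds have a definite scope. For $\mathcal T$ they concern the canonical multiplier $\lambda^*$, on which the algorithm of [11] depends. A high level of a hierarchy may still give the exact bound with another multiplier. For $\mathcal L^s$, Theorem 4.4 excludes every multiplier. Neither statement is a lower bound against all polynomial-time methods.

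We have not determined the logarithmic factor in Theorem 4.4. It also remains open whether some tractable cone outside these families certifies square instances at $\rho=O(\ln n)$.
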